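# Decentralized Pricing under Diagonal Dominance: Multi-product Ownership, Own-price Curvature, and Price of Anarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Jiang and Jasin (2026) show that single-product sellers retain a fraction $f(\mu)=4(1-\mu)/(2-\mu)^2$ of the optimal revenue. They assume affine or jointly concave demand whose absolute cross-price effects, in each row and column, total at most $\mu<1$ times the own-price effect. We remove single-product ownership and joint concavity, one at a time.

First, for affine demand, or jointly concave demand with nonnegative prices, the same tight constant holds under every ownership structure, including partial ownership, with signed and asymmetric interactions. For affine demand and unrestricted prices, it also holds among firms with linear capacity constraints.

Second, for single-product sellers with nonnegative prices, concavity in the own price alone guarantees the fraction $f(\mu\sqrt{2-\mu})$ at every pure equilibrium, for any number of products. Here the demand conditions must hold throughout the price box, enlarged to include some negative prices if there are complements. The constant $f(\mu)$ fails in this class for every $\mu\in(0,1)$. As $\mu\to0$ and as $\mu\to1$, the worst-case relative gain from centralization is asymptotically twice its affine value. For substitutes, we also treat unequal row and column parameters and demand that is log-concave in the own price.

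**Key words:** Price of Anarchy, Decentralized Pricing, Multi-product Firms, Nonlinear Demand

## 1. Introduction

Retailers and platforms often leave the prices of related products to separate decision makers. Each of them overlooks part of the effect of its price on other products, so total revenue falls short of what a *centralized pricing scheme* would earn. The *Price of Anarchy* (PoA) is the ratio of the worst equilibrium revenue to the centralized optimum. It tells a manager how much coordination could be worth.

Chen et al. (2026) bound this ratio with one parameter. Suppose that the absolute cross-price effects in every row and column of the demand Jacobian total at most $\mu<1$ times the own-price effect. They prove that

$$\mathrm{PoA}\ \ge\ f(\mu):=\frac{4(1-\mu)}{(2-\mu)^2},$$

provided that each seller has one product and demand is affine or jointly concave. Two common features of markets fall outside these provisions.

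**1. Product portfolios.** Category managers and third-party sellers price several products together. They account for some cross-price effects and ignore others. Chen et al. leave open the case of multi-product firms with asymmetric demand, as well as that of capacity constraints.

**2. Curvature across prices.** Joint concavity restricts the whole Hessian of every demand function, and it excludes the logit model. A seller who varies its own price observes curvature in one direction only. An assumption confined to that direction is much weaker and easier to check.

These features lead to the following question:

> *How much revenue does diagonal dominance guarantee when sellers own several products, or when curvature is restricted only in the own price?*

### 1.1. Our Main Results and Contributions

All guarantees below apply to every pure-strategy equilibrium and do not depend on the number of products.

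**The same tight bound under arbitrary ownership.** For affine demand, or jointly concave demand with nonnegative prices, the bound $f(\mu)$ holds when each price setter puts any weights in $[0,1]$ on the other products' revenues (Theorem 1). Interactions may be signed and asymmetric. The row and column parameters may differ, in which case $\mu$ is their geometric mean. For affine demand and unrestricted prices, the bound also holds among firms with linear capacity constraints (Corollary 1).

**A guarantee without joint concavity.** For single-product sellers whose demands are concave in their own prices, we prove

$$\mathrm{PoA}\ \ge\ f\bigl(\mu\sqrt{2-\mu}\bigr).$$

Dominance and own-price concavity are required on the nonnegative price box for substitutes (Theorem 3), and on a box extended to some negative prices for signed interactions (Theorem 2). At $\mu=1/2$ the guarantee is $80.5\%$.

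**Tightness.** In this larger class, the constant $f(\mu)$ is false for every $\mu\in(0,1)$, even for smooth substitutes (Theorem 4). At $\mu=1/2$ the ratio can fall to $82.7\%$. Our guarantee and our examples give the same revenue loss to leading order as $\mu\to0$ and as $\mu\to1$. A gap remains for intermediate $\mu$.

**Further results for substitutes.** For single-product sellers of own-price concave substitutes, strict column dominance can be dropped. It suffices that total demand not increase with any price. The exact worst-case ratio, against price vectors with nonnegative demand, is then $f(\sqrt\mu)$ (Theorem 3). Under two-sided dominance, positive substitute demands that are log-concave in their own prices give $\mathrm{PoA}\ge(1-\mu)/(1-\mu+\mu^2)$ (Theorem 5).

### 1.2. Further Related Work

**Profit loss in oligopoly.** The constant $f(\mu)$ is due to Farahat and Perakis (2009), who allow multi-product firms but require affine, symmetric substitutes. Kluberg and Perakis (2012) and Tsitsiklis and Xu (2013) bound the profit loss under quantity competition.

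The closest work is Chen et al. (2026). Section 3 starts from their idea of expanding revenue at the equilibrium and bounding concave demand by its tangent. For single-product sellers, the geometric-mean refinement already follows from their spectral argument and the classical Schur test. Our new step controls internalized and ignored effects with the same two quadratic forms. Chen et al. also allow departures from joint concavity, but only when the tangent remainder is quantitatively small. Section 4 needs no such condition and uses a different argument. Describing partial ownership by profit weights is standard (O'Brien and Salop 2000).

**Demand curvature.** Caplin and Nalebuff (1991) use generalized concavity to prove that price equilibria exist. Anderson and Renault (2003) use it to bound surplus in Cournot markets, and our Lemma 2 is a tangent bound of the kind familiar from that literature. Koh (2026) studies curvature and pass-through for multi-product firms.

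**Techniques.** Section 4 truncates price changes at every level in order to combine a row estimate with a column estimate. This device comes from nonlinear interpolation between $L^1$ and $L^\infty$; see Brezis and Strauss (1973). The examples in Theorem 4 resemble the kinked demand curve of Sweezy (1939), although ours are smooth and satisfy dominance everywhere.

## 2. Problem Formulation and the Pricing Game

### 2.1. The Model

There are $N$ products. Prices lie in $\mathcal P=\prod_iP_i$, where each $P_i$ is a closed interval containing $0$. Demand $F=(F_1,\dots,F_N)$ is continuously differentiable on a neighborhood of the set under consideration. As in the affine model, it is real valued unless we state otherwise. Write

$$R(p)=\sum_ip_iF_i(p),\qquad R^*=\sup_{p\in\mathcal P}R(p),\qquad b_{ij}=\frac{\partial F_i}{\partial p_j},\qquad d_i=-b_{ii},$$

and let $B=(b_{ij})$. The products are *substitutes* if $b_{ij}\ge0$ for all $i\ne j$.

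**Definition 1 (Row and column dominance).** Let $r,c>0$. Demand is *$(r,c)$-dominant* at a price vector if, at that vector and for every $i$,

$$d_i>0,\qquad \sum_{j\ne i}|b_{ij}|\le r\,d_i,\qquad \sum_{j\ne i}|b_{ji}|\le c\,d_i.$$

The assumption of Chen et al. is the case $r=c=\mu$. We often use the identity

$$\frac1{f(t)}=1+\frac{t^2}{4(1-t)}.$$

### 2.2. The Decentralized Pricing Scheme

**Definition 2 (Pricing game with profit weights).** Fix weights $\kappa_{ji}\in[0,1]$ with $\kappa_{jj}=1$. Player $j$ chooses $p_j\in P_j$ to maximize

$$U_j(p)=\sum_i\kappa_{ji}\,p_iF_i(p).$$

An *equilibrium* is a pure-strategy Nash equilibrium of this game. The *product-level game* has $\kappa_{ji}=0$ for all $i\ne j$.

If the products are partitioned among firms, set $\kappa_{ji}=1$ when $i$ and $j$ have the same owner, and $\kappa_{ji}=0$ otherwise. Every Nash equilibrium among the firms is then an equilibrium in the sense of Definition 2, because a firm is free to change just one price.

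## 3. Price of Anarchy under Arbitrary Ownership

### 3.1. A Worst-case Bound

An ignored cross-price effect enters the revenue comparison through one bilinear form, and an internalized effect enters through another. Under asymmetry, a product's row may contain effects of one kind and its column effects of the other. The next lemma bounds both forms by the same quantities.

**Lemma 1 (A common bound).** *Let $\mu\in(0,1)$ and $\lambda=\mu^2/(4(1-\mu))$. For $x,p\in\mathbb R^N$, put $\Delta=p-x$. There are $\alpha,\beta\in\mathbb R_+^N$ such that, for all $i,j$,*

$$\alpha_i+\beta_i=2(\Delta_i^2+\lambda x_i^2),\qquad \mu|p_i\Delta_j|\le\sqrt{\alpha_i\beta_j},\qquad \sqrt\mu\,|\Delta_i\Delta_j+\lambda x_ix_j|\le\sqrt{\alpha_i\beta_j}.$$

**Theorem 1 (Price of anarchy under arbitrary ownership).** *Suppose that $F$ is affine, or that $\mathcal P\subseteq\mathbb R^N_+$ and every $F_i$ is concave on $\mathcal P$. Let $x$ be an equilibrium for any profit weights. If $F$ is $(r,c)$-dominant at $x$ and $\mu=\sqrt{rc}<1$, then*

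$$R(x)\ge f(\mu)R^*.$$

*More generally, this conclusion holds for any $\mu\in(0,1)$ if all $d_i(x)>0$ and the matrix*

$$W_{ij}=\frac{(1-\kappa_{ji}+\sqrt\mu\,\kappa_{ji})\,|b_{ij}(x)|}{\sqrt{d_i(x)d_j(x)}}\quad(i\ne j),\qquad W_{ii}=0,$$

*has spectral norm at most $\mu$.*

The second condition discounts a fully internalized effect by the factor $\sqrt\mu$. It can therefore give a good guarantee even when products within a firm interact strongly.

**Corollary 1 (Capacity constraints).** *Let $F$ be affine and $(r,c)$-dominant with $rc<1$, and let $\mathcal P=\mathbb R^N$. Suppose that each firm $h$ faces constraints $A_hF_h(p)\le K_h$, where $F_h$ lists the demands for its products, $A_h$ is a matrix, and $K_h\ge0$. Let $x$ satisfy all constraints, and suppose that no firm can gain by changing its prices subject to its own constraints. Then $R(x)\ge f(\sqrt{rc})R(p)$ for every $p$ that satisfies all constraints.*

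These constraints can express both shared resources within a firm and nonnegativity of demand.

### 3.2. Tightness Analysis

For $r=c=\mu$, the bound is attained under every partition with at least two firms. Give two products of different firms the exchangeable demands $1-p_1+\mu p_2$ and $1-p_2+\mu p_1$, as in Farahat and Perakis (2009), and give every other product the demand $-p_i$. Equilibrium revenue is $2/(2-\mu)^2$, and optimal revenue is $1/(2(1-\mu))$. For unequal parameters we have the following result.

**Proposition 1 (Tightness of the geometric mean).** *Let $rc<1$ and $\varepsilon>0$. There are affine $(r,c)$-dominant substitutes on $\mathbb R_+^N$, a product-level equilibrium $x$, and prices $p\ge0$ with $F(p)\ge0$, such that $0<R(x)\le(f(\sqrt{rc})+\varepsilon)R(p)$.*

## 4. Price of Anarchy without Joint Concavity

In Sections 4 and 5 we study the product-level game on $\mathcal P=\prod_i[0,\bar p_i]$, where $0<\bar p_i\le\infty$ and infinite endpoints are omitted. Demand conditions are imposed on a box $\mathcal Q=\prod_iQ_i\supseteq\mathcal P$ with the same upper endpoints. For an equilibrium $x$, write

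$$\phi_i(y)=F_i(y,x_{-i}),\qquad y\in Q_i.$$

### 4.1. A Pathwise Revenue Comparison

Own-price curvature controls demand only along the $N$ coordinate lines through $x$.

**Lemma 2 (Own-price envelopes).** *Let $x$ be an equilibrium, and let $d_i>0$ on $\mathcal Q$.*

*(i) If $\phi_i$ is concave, there is $k_i>0$ such that $k_ix_i^2=x_iF_i(x)$ and $\phi_i(y)\le k_i(2x_i-y)$ on $Q_i$. Moreover, $|\phi_i'(y)|\le k_i$ for $y\le x_i$.*

*(ii) If $\phi_i$ is positive and log-concave, then $x_i>0$ and $\phi_i(y)\le F_i(x)e^{1-y/x_i}$ on $Q_i$.*

To carry this information to a target $p\in\mathcal P$, we move all prices at unit speed and stop each one when it reaches its target. Put $\Delta=p-x$. We use two paths:

- The *signed path* has $\tau_i=|\Delta_i|$ and $\sigma_i=\operatorname{sign}\Delta_i$.
- The *substitutes path*, used only for substitutes, has $\tau_i=\max\{\Delta_i,0\}$ and $\sigma_i=1$. Its price cuts are already in place at time zero.

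Given $\theta\in(0,1]$ and terminal weights $\hat p\in\mathbb R_+^N$, define prices and weights for $t\ge0$ by

$$\bigl(q_i(t),w_i(t)\bigr)=\begin{cases}(x_i+\sigma_it,\ \ \sigma_ict/\theta),&t<\tau_i,\\ (p_i,\ \ \min\{\hat p_i,t/\theta\}),&t\ge\tau_i.\end{cases}$$

Let $G_i(t)=F_i(q(t))$ and $V_i=\int_0^\infty G_i\,dw_i$. This Stieltjes integral includes the jump of $w_i$ at $\tau_i$.

**Lemma 3 (Pathwise comparison).** *Let $F$ be $(r,c)$-dominant on $\mathcal Q$, with $r<1$ and $c\le1$. On either path,*

$$\sum_i\hat p_iF_i(p)\le\sum_iV_i,\tag{1}$$

$$G_i(t)\le\phi_i\bigl(q_i(t)-rt\bigr)\quad\text{if }q_i(t)-rt\in Q_i.\tag{2}$$

*On the signed path, we also have*

$$G_i(t)\ge\phi_i\bigl(q_i(t)+rt\bigr)\quad\text{if }q_i(t)+rt\in Q_i.\tag{3}$$

Column dominance gives (1), and row dominance gives (2) and (3). Together they reduce the revenue comparison to a one-variable problem for each product.

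### 4.2. Worst-case Bounds

**Theorem 2 (Signed interactions).** *Let $\mu\in(0,1)$ and $\mathcal Q=\prod_i[-\mu\bar p_i,\bar p_i]$. Suppose that, on $\mathcal Q$, demand is $(\mu,\mu)$-dominant and each $F_i$ is concave in $p_i$. Then every product-level equilibrium $x$ on $\mathcal P$ satisfies*

$$R(x)\ge f\bigl(\mu\sqrt{2-\mu}\bigr)R^*.$$

Neither pricing scheme uses the negative prices in $\mathcal Q$. They serve only to bound demand after a deep price cut, and they are unnecessary for substitutes.

**Theorem 3 (Substitutes).** *Let $0<r<1$ and $0<c\le1$. Suppose that, on $\mathcal P$, the products are $(r,c)$-dominant substitutes and each $F_i$ is concave in $p_i$. Then every product-level equilibrium $x$ satisfies*

$$R(x)\ge f\Bigl(\sqrt{r(r+c-rc)}\Bigr)R(p)$$

*for all $p\in\mathcal P$ with $F(p)\ge0$. If $c\le r$, the condition $F(p)\ge0$ can be omitted. For $c=1$, the constant equals $f(\sqrt r)$ and is best possible.*

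For substitutes, $c=1$ says only that raising a price does not raise total demand. In that case, own-price concave demand has exactly the same worst case as affine demand.

### 4.3. Tightness Analysis

When $r=c$, the worst case is strictly worse than the affine one.

**Theorem 4 (Failure of the affine constant).** *Let $\mu\in(0,1)$, $\nu=\mu\sqrt{2-\mu}$, and $\varepsilon>0$. For some $N$ there are $C^\infty$ substitute demands on $\mathbb R^N$ that are $(\mu,\mu)$-dominant and concave in their own prices everywhere, with the following property. The product-level game on $\mathbb R_+^N$ has an equilibrium $x$, and there is a price vector $p$, such that $x$, $p$, $F(x)$ and $F(p)$ are positive and*

$$\frac{R(p)}{R(x)}\ge1+\frac{1-\sqrt{1-\nu^2}}{2(1-\mu)}-\varepsilon.$$

Let $L(\mu)$ be the supremum of $R^*/R(x)-1$ over the instances and equilibria of Theorem 2 with $R^*>0$. Its affine counterpart is $L_{\rm aff}(\mu)=\mu^2/(4(1-\mu))$. Since $1-\nu^2=(1-\mu)(1+\mu-\mu^2)$, Theorems 2 and 4 give

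$$1<\frac{2(2-\mu)}{1+\sqrt{1-\nu^2}}\ \le\ \frac{L(\mu)}{L_{\rm aff}(\mu)}\ \le\ \frac{(2-\mu)(1+\nu)}{1+\mu-\mu^2}.$$

Both bounds on the ratio tend to $2$ as $\mu\to0$ and as $\mu\to1$.

**Remark 1 (Numerical values).** The table lists revenue ratios to three decimals. The exact worst case under own-price concavity lies between the last two rows.

| $\mu$ | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|
| Affine or jointly concave guarantee | 0.969 | 0.889 | 0.710 | 0.331 |
| Examples of Theorem 4 | 0.946 | 0.827 | 0.602 | 0.230 |
| Guarantee of Theorem 2 | 0.941 | 0.805 | 0.559 | 0.201 |

## 5. Extension to Log-concave Demand

Lemma 3 makes no assumption on curvature, so it can be combined with other envelopes.

**Theorem 5 (Own-price log-concavity).** *Let $\mu\in(0,1)$. Suppose that, on $\mathcal P$, the products are $(\mu,\mu)$-dominant substitutes and each $F_i$ is positive and log-concave in $p_i$. Then every product-level equilibrium $x$ satisfies*

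$$R(x)\ge\frac{1-\mu}{1-\mu+\mu^2}\,R^*.$$

We do not claim that this constant is best possible.

**Example 1 (Logit demand).** Let $F_i(p)=v_ie^{-p_i}/(1+\sum_jv_je^{-p_j})$ on $\mathbb R_+^N$, with all $v_i>0$. The row and column ratios of product $i$ both equal $S_i/(1+S_i)$, where $S_i=\sum_{j\ne i}v_je^{-p_j}$. Theorem 5 therefore applies with $\mu$ equal to the total purchase probability at zero prices.

## 6. Concluding Remarks

The two restrictions behind the bound $f(\mu)$ play different roles. Single-product ownership can be dropped without changing the constant. For single-product sellers, joint concavity can be weakened to own-price concavity under the domain conditions of Section 4. Doing so asymptotically doubles the worst-case relative gain from coordination, both for weak and for strong interactions.

It remains open to determine $L(\mu)$ exactly, to remove the enlarged box from Theorem 2, and to treat multi-product firms under own-price curvature alone.

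## References

Anderson, S. P., and R. Renault (2003). Efficiency and surplus bounds in Cournot competition. *Journal of Economic Theory* 113, 253–264.

Brezis, H., and W. A. Strauss (1973). Semi-linear second-order elliptic equations in $L^1$. *Journal of the Mathematical Society of Japan* 25, 565–590.

Caplin, A., and B. Nalebuff (1991). Aggregation and imperfect competition: On the existence of equilibrium. *Econometrica* 59, 25–59.

Chen, B., J. Jiang, and S. Jasin (2026). Decentralized multi-product pricing: Diagonal dominance, Nash equilibrium, and price of anarchy. arXiv:2601.18117.

Farahat, A., and G. Perakis (2009). Profit loss in differentiated oligopolies. *Operations Research Letters* 37, 43–46.

Kluberg, J., and G. Perakis (2012). Generalized quantity competition for multiple products and loss of efficiency. *Operations Research* 60, 335–350.

Koh, P. S. (2026). Demand curvature and pass-through in multiproduct oligopoly. arXiv:2604.21423.

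O'Brien, D. P., and S. C. Salop (2000). Competitive effects of partial ownership: Financial interest and corporate control. *Antitrust Law Journal* 67, 559–614.

Sweezy, P. M. (1939). Demand under conditions of oligopoly. *Journal of Political Economy* 47, 568–573.

Tsitsiklis, J. N., and Y. Xu (2013). Profit loss in Cournot oligopolies. *Operations Research Letters* 41, 415–420.

## Appendix A. Missing Proofs in Section 3

### A.1. Proof of Lemma 1

Put $s=\sqrt{1-\mu}$, so that $\sqrt\lambda=\mu/(2s)$. Define $y_i,z_i$ by the invertible system

$$\Delta_i=y_i-sz_i,\qquad \sqrt\lambda\,x_i=sy_i+z_i.$$

Then

$$\mu p_i=(2-\mu)(y_i+sz_i),\qquad \Delta_i\Delta_j+\lambda x_ix_j=(2-\mu)(y_iy_j+z_iz_j).$$

Set

$$\alpha_i=(2-\mu)\bigl[(y_i+sz_i)^2+\mu z_i^2\bigr],$$

$$\beta_j=(2-\mu)\bigl[(y_j-sz_j)^2+\mu z_j^2\bigr]=(2-\mu)\bigl[\mu y_j^2+(z_j-sy_j)^2\bigr].$$

We have $\alpha_i+\beta_i=2(2-\mu)(y_i^2+z_i^2)$, which is the first claim. The second claim follows by dropping $\mu z_i^2$ from $\alpha_i$ and $\mu z_j^2$ from the first expression for $\beta_j$. For the third, apply Cauchy–Schwarz and the second expression for $\beta_j$ to

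$$\sqrt\mu\,(y_iy_j+z_iz_j)=(y_i+sz_i)\sqrt\mu\,y_j+\sqrt\mu\,z_i(z_j-sy_j).\qquad\square$$

### A.2. Proof of Theorem 1

All derivatives are evaluated at $x$. Under $(r,c)$-dominance, Cauchy–Schwarz gives, for all $u,v\in\mathbb R^N$,

$$|u^\top Wv|\le\Bigl(\sum_{i\ne j}\frac{|b_{ij}|u_i^2}{d_i}\Bigr)^{1/2}\Bigl(\sum_{i\ne j}\frac{|b_{ij}|v_j^2}{d_j}\Bigr)^{1/2}\le\sqrt{rc}\,\|u\|_2\|v\|_2.$$

It is thus enough to prove the general statement.

Fix $p\in\mathcal P$, and take $\Delta,\lambda,\alpha,\beta$ from Lemma 1. The marginal payoff of player $j$ is

$$g_j=F_j(x)-d_jx_j+\sum_{i\ne j}\kappa_{ji}b_{ij}x_i.$$

Since $p_j$ and $0$ are feasible deviations, the first-order conditions give $g^\top\Delta\le0$ and $g^\top x\ge0$.

Under either hypothesis on demand, $R(p)\le p^\top(F(x)+B\Delta)$. Hence $R(p)-R(x)\le\Delta^\top F(x)+p^\top B\Delta$. Expressing $F(x)$ through $g$, we obtain

$$R(p)-R(x)\le\sum_{i\ne j}b_{ij}(p_i-\kappa_{ji}x_i)\Delta_j-\sum_id_i\Delta_i^2,$$

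$$R(x)\ge\sum_id_ix_i^2-\sum_{i\ne j}\kappa_{ji}b_{ij}x_ix_j.$$

Subtracting $\lambda$ times the second inequality from the first gives

$$R(p)-(1+\lambda)R(x)\le\sum_{i\ne j}b_{ij}\Bigl[(1-\kappa_{ji})p_i\Delta_j+\kappa_{ji}(\Delta_i\Delta_j+\lambda x_ix_j)\Bigr]-\sum_id_i(\Delta_i^2+\lambda x_i^2).$$

By Lemma 1 and $\|W\|_2\le\mu$, the first sum is at most

$$\frac1\mu\sum_{i,j}W_{ij}\sqrt{d_i\alpha_i}\sqrt{d_j\beta_j}\le\frac12\sum_id_i(\alpha_i+\beta_i)=\sum_id_i(\Delta_i^2+\lambda x_i^2).$$

Therefore $R(p)\le(1+\lambda)R(x)=R(x)/f(\mu)$. $\square$

### A.3. Proof of Corollary 1

Each firm's constraints are affine in its prices, so Karush–Kuhn–Tucker multipliers $\zeta_h\ge0$ exist. Let $\pi\in\mathbb R^N$ have blocks $A_h^\top\zeta_h$. Stationarity says that $x-\pi$ satisfies $g=0$ for the affine demand $m\mapsto F(m+\pi)$. The proof of Theorem 1, with $\mu=\sqrt{rc}$, then gives

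$$(p-\pi)^\top F(p)\le(1+\lambda)(x-\pi)^\top F(x).$$

Feasibility of $p$, complementary slackness, and $K_h\ge0$ give

$$\pi^\top F(p)\le\sum_h\zeta_h^\top K_h=\pi^\top F(x)\le(1+\lambda)\pi^\top F(x).$$

Adding the two displays proves the claim. $\square$

### A.4. Proof of Proposition 1

Put $\mu=\sqrt{rc}$, $x_k=(c/r)^{k/2}$ and $d_k=x_k^{-2}$. Define

$$F_k(p)=d_k\bigl[2x_k-p_k+r(p_{k+1}-x_{k+1})\bigr],$$

omitting the last term when $k=N$. Since $rd_k=cd_{k+1}$, demand is $(r,c)$-dominant. The vector $x$ is an equilibrium, and $R(x)=N$.

Let $z=\mu/(2(1-\mu))$ and $z_{N+1}=0$. Define $z_k=\min\{z,1+\mu z_{k+1}\}$ and $p_k=(1+z_k)x_k$. Then

$$p_kF_k(p)=(1+z_k)(1-z_k+\mu z_{k+1})\ge0.$$

Because $z<1/(1-\mu)$, we have $z_k=z_{k+1}=z$ for all but a number of indices that is bounded independently of $N$. Each such index contributes $(1+z)(1-\mu/2)=1/f(\mu)$. Let $N\to\infty$. $\square$

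## Appendix B. Missing Proofs in Section 4

### B.1. Proof of Lemma 2

If $x_i>0$, the first-order condition gives $F_i(x)\ge d_i(x)x_i$, with equality unless $x_i=\bar p_i$. Put $k_i=F_i(x)/x_i\ge d_i(x)$. Then

$$d_i(x)(x_i-y)\le k_i(x_i-y)\quad\text{for all }y\in Q_i.$$

The tangent inequality at $x_i$, applied to $\phi_i$ or to $\log\phi_i$, now gives the respective envelope.

If $x_i=0$, the first-order condition gives $F_i(x)\le0$. This is impossible in (ii), and $k_i=d_i(x)$ works in (i).

Finally, a concave decreasing $\phi_i$ satisfies $|\phi_i'(y)|\le d_i(x)\le k_i$ for $y\le x_i$. $\square$

### B.2. Proof of Lemma 3

The path $q$ is continuous, piecewise affine, and contained in $\mathcal P$. Every weight satisfies $|w_i(t)|\le t/\theta$, and a moving product $j$ has $\sigma_jw_j(t)=ct/\theta$. Hence, at all but finitely many times,

$$\sum_iw_iG_i'=\sum_{j:\tau_j>t}\sigma_j\sum_iw_ib_{ij}\le\frac t\theta\sum_{j:\tau_j>t}\Bigl(-cd_j+\sum_{i\ne j}|b_{ij}|\Bigr)\le0.$$

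We have $w(0)=0$, while $w(t)=\hat p$ and $q(t)=p$ for large $t$. Integration by parts gives (1).

For (2), follow the segment from $(q_i(t)-rt,x_{-i})$ to $q(t)$, which lies in $\mathcal Q$. The derivative of $F_i$ along it is

$$-rt\,d_i+\sum_{j\ne i}b_{ij}\,(q_j(t)-x_j).$$

Each summand is at most $|b_{ij}|t$. On the signed path, this holds because $|q_j(t)-x_j|\le t$. On the substitutes path, it holds because $b_{ij}\ge0$ and $q_j(t)-x_j\le t$. Row dominance makes the derivative nonpositive, which proves (2).

On the signed path, the derivative along the segment from $(q_i(t)+rt,x_{-i})$ to $q(t)$ is at least $rt\,d_i-t\sum_{j\ne i}|b_{ij}|\ge0$. This proves (3). $\square$

### B.3. Proof of Theorems 2 and 3

For Theorem 2, use the signed path with $r=c=\mu$. For Theorem 3, use the substitutes path with $\mathcal Q=\mathcal P$. Set

$$\gamma=r+c-rc,\qquad \nu=\sqrt{r\gamma}\in[r,1),\qquad \theta=\frac{\gamma}{2-\nu}\in(0,1].$$

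Take $\hat p_i=\max\{p_i,c\Delta_i/\theta\}$. If $F(p)\ge0$, then $R(p)\le\sum_i\hat p_iF_i(p)$. If $c\le r$, then

$$\gamma-c(2-\nu)=(r-c)+c(\nu-r)\ge0,$$

so $c\le\theta$. In that case $\hat p=p$, because $\Delta_i\le p_i$. In both situations, (1) gives $R(p)\le\sum_iV_i$.

Since $R(x)=\sum_ik_ix_i^2$ by Lemma 2, it suffices to prove

$$\frac{V_i}{k_i}\le\frac{x_i^2}{f(\nu)}=x_i^2+\frac{\nu^2x_i^2}{4(1-\nu)}.\tag{4}$$

We fix a product and drop its index. In Cases 1–3, the argument of $\phi$ in (2), on the support of $dw$, is either $x+(1-r)t$ with $t\le\Delta$, or $p-rt$ with $t\le\theta p$. It therefore lies in $[0,\bar p]$.

**Case 1: $0\le c\Delta\le\theta p$.** Here $w$ is nondecreasing from $0$ to $p$. By (2) and Lemma 2,

$$\frac Vk\le\int_0^\infty\bigl(x-\min\{t,\Delta\}+rt\bigr)\,dw=px-\int_0^\Delta(p-w)\,dt+r\int_0^\infty(p-w)\,dt.$$

The first integral on the right equals $p\Delta-c\Delta^2/(2\theta)$. For the second, use

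$$p-w(t)\le(p-t/\theta)_++(1-c)(t/\theta)\mathbf 1\{t<\Delta\}.$$

It follows that

$$\frac Vk\le x^2-\Delta^2+\frac{\gamma\Delta^2}{2\theta}+\frac{r\theta p^2}2=\frac{x^2}{f(\nu)}-\frac{\nu(1-\nu)}{2-\nu}\Bigl(\Delta-\frac{\nu x}{2(1-\nu)}\Bigr)^2.$$

The equality uses $p=x+\Delta$, $\gamma/\theta=2-\nu$ and $r\theta=\nu^2/(2-\nu)$. This proves (4).

**Case 2: $c\Delta>\theta p$.** Now $w(t)=c\min\{t,\Delta\}/\theta$, so

$$\frac Vk\le\frac c\theta\int_0^\Delta\bigl(x-(1-r)t\bigr)\,dt\le\frac{c(2-\nu)x^2}{2\gamma(1-r)}\le\frac{(2-\nu)x^2}{2(1-\nu^2)}\le\frac{x^2}{f(\nu)}.$$

The third inequality uses $\gamma(1-r)-c(1-\nu^2)=r(1-r)(1-c)^2\ge0$. The last uses $(1+\nu)(2-\nu)\ge2$.

**Case 3: $\Delta<0$ on the substitutes path.** Here $w(t)=\min\{p,t/\theta\}$ and $0\le p<x$. Hence

$$\frac Vk\le p(2x-p)+\frac{r\theta p^2}2\le x^2+\frac{\nu^2x^2}{2(2-\nu)},$$

which implies (4).

**Case 4: $\Delta<0$ on the signed path.** Here $r=c=\mu$ and $\nu=\mu\sqrt{2-\mu}$. Put

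$$\delta=-\Delta\in(0,x],\qquad m=\frac{\mu}{2\theta}=\frac{2-\nu}{2(2-\mu)}.$$

Split $w$ into $w^-=w\mathbf 1\{t<\delta\}$ and $w^+=w\mathbf 1\{t\ge\delta\}$.

For $t\le\delta$, inequalities (2) and (3) give

$$G(\delta)-G(t)\le\phi\bigl(x-(1+\mu)\delta\bigr)-\phi\bigl(x-(1-\mu)t\bigr)\le k\bigl[(1+\mu)\delta-(1-\mu)t\bigr].$$

Indeed, both arguments lie in $[-\mu x,x]\subseteq Q_i$, where $|\phi'|\le k$. Consequently,

$$\int G\,dw^-=\frac\mu\theta\int_0^\delta\bigl(G(\delta)-G(t)\bigr)\,dt\le km(1+3\mu)\delta^2.$$

The function $w^+$ is nondecreasing from $0$ to $p$. On the support of $dw^+$, either $t=\delta$ or $t\le\theta p$, so (2) applies and gives $G(t)\le k(x+\delta+\mu t)$. Also,

$$\int t\,dw^+=p\delta+\frac{(\theta p-\delta)_+^2}{2\theta}.$$

Adding the two contributions and using $p=x-\delta$, we obtain

$$\frac Vk-x^2\le J(\delta):=\mu x\delta-A\delta^2+m\bigl(\theta x-(1+\theta)\delta\bigr)_+^2,\qquad A=1+\mu-m(1+3\mu).$$

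We claim that $A\ge(1-\nu)/(2-\mu)$. Direct expansion gives

$$2(2-\mu)A-2(1-\nu)=\mu\bigl[3(1+\mu)\sqrt{2-\mu}-2(2+\mu)\bigr].$$

The bracket is nonnegative because

$$9(1+\mu)^2(2-\mu)-4(2+\mu)^2=(1-\mu)(2+13\mu+9\mu^2).$$

Thus, for $\delta\ge\delta_0:=\theta x/(1+\theta)$,

$$J(\delta)\le\frac{\mu^2x^2}{4A}\le\frac{\nu^2x^2}{4(1-\nu)}.$$

On $[0,\delta_0]$, the function $J$ is quadratic with leading coefficient $m(2+3\mu)-1+m\theta^2$. This coefficient is positive, since

$$2(2-\mu)\bigl[m(2+3\mu)-1\bigr]=8\mu-\nu(2+3\mu)\ge(8-5\sqrt2)\mu>0.$$

The maximum on this interval is therefore at an endpoint. We have already bounded $J(\delta_0)$, and

$$J(0)=\frac{\nu^2x^2}{2(2-\nu)}\le\frac{\nu^2x^2}{4(1-\nu)}.$$

This proves (4) in all cases. Sharpness for $c=1$ follows from Proposition 1. $\square$

### B.4. Proof of Theorem 4

We construct $n$ *core* products that benefit from one another's price increases while using almost none of their column allowance. The unused allowance feeds a *chain* of $K$ further products.

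**Parameters.** Let $\omega=(1-\sqrt{1-\nu^2})/\mu$. This is the smaller root of

$$\mu\omega^2-2\omega+\mu(2-\mu)=0.\tag{5}$$

The left side is positive at $0$ and negative at $\mu$, so $0<\omega<\mu$. Put $z=\omega/(1-\mu)$, and fix $0<\eta<\min\{z,(1-\mu)/2\}$. Choose $n$ such that $H=\sum_{l=1}^{n-1}1/l\ge1/\eta$, and set

$$a=\frac\mu{1+\eta},\qquad a_l=\frac a{lH}\quad(1\le l<n),\qquad \rho=1-\mu-2\eta.$$

Then $\sum_la_l=a$.

Choose $s_1,\dots,s_n>0$ so that the intervals $I_m=[s_m,(1+2/\eta)s_m]$ are disjoint and lie in $(0,\eta)$. Let $\bar s$ be the mean of the $s_m$. Let $\chi_m$ be the continuous function that equals $-s_m$ to the left of $I_m$, has slope $1+\eta$ on $I_m$, and is the identity to the right of $I_m$.

**Demand.** Core product $i$ has price $1+u_i$. Write $u^{-i}_{(l)}$ for the $l$th largest of the numbers $u_j$ with $j\ne i$. Define its demand by

$$nF_i=1+a\bar s-(1-a)u_i-\frac1n\sum_{m=1}^n\sum_{l=1}^{n-1}a_l\Bigl(u_i-\chi_m\bigl(u^{-i}_{(l)}\bigr)\Bigr)_+.$$

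For $k=1,\dots,K$, chain product $k$ has price $\omega^{k-1}+v_k$ and demand

$$F_{n+k}=\rho\bigl(\omega^{k-1}-v_k+\mu v_{k-1}\bigr),\qquad v_0=\frac1n\sum_iu_i.$$

These demands are continuous and piecewise affine. Each is concave in its own price and nondecreasing in the other prices.

**Dominance.** We check dominance almost everywhere, so we may exclude ties and breakpoints. The rows and columns of chain products satisfy it by inspection.

For a core product $i$, let $S_i\in[0,a]$ be the sum of the coefficients $a_l/n$ over the positive parts that are active. Then $nd_i=1-a+S_i\ge1-\mu$, and

$$n\sum_{j\ne i}b_{ij}\le(1+\eta)S_i=\frac{\mu S_i}{a}\le\mu(1-a+S_i).$$

This is row dominance.

Next, fix a core product $j$. For another core product $i$, let $l(i)$ be the rank of $u_j$ after $u_i$ is removed. Summing over core products $i\ne j$, we have

$$n\sum_{i\ne j}b_{ij}=\frac1n\sum_{m=1}^n\chi_m'(u_j)\sum_{i\ne j}a_{l(i)}\mathbf 1\{u_i>\chi_m(u_j)\}.$$

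There are three possibilities for the $m$th summand.

- If $u_j$ is to the left of $I_m$, the summand is zero.
- If $u_j$ is to the right of $I_m$, only products with $u_i>u_j$ contribute. If there are $l\ge1$ of them, each has $l(i)=l$. The summand is therefore at most $la_l\le\mu/H$.
- If $u_j\in I_m$, the summand is at most $(1+\eta)na_1=n\mu/H$. This happens for at most one $m$.

The displayed quantity is thus at most $2\mu/H\le2\mu\eta$. Adding the effect on the first chain product, the full column sum is at most

$$\frac{2\mu\eta+\mu\rho}n=\frac{\mu(1-\mu)}n\le\mu d_j.$$

**Smoothing and equilibrium.** Let $x$ correspond to $u=0$ and $v=0$. Let $p$ correspond to $u_i=z$ and $v_k=\omega^kz$. Near $x$, every positive part is active and $nF_i=1-u_i$. So $F$ is affine near $x$, and every product satisfies $F_i(x)=d_i(x)x_i$.

Convolve $F$ with a smooth, even probability density of small support. The new Jacobian is an average of the old Jacobians, so the signs and the dominance inequalities now hold everywhere. Own-price concavity is also preserved. Demand is unchanged near $x$ and changes arbitrarily little at $p$. Each player's revenue is concave in its own nonnegative price and stationary at $x$. Hence $x$ is an equilibrium.

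**Revenue.** Let $\eta\to0$ and $K\to\infty$, with the smoothing error tending to zero. Then

$$R(x)\to1+\frac{1-\mu}{1-\omega^2}=\frac{2-\mu-\omega^2}{1-\omega^2}.$$

At $p$, all positive parts vanish, so $nF_i(p)\to1-\omega>0$ for core products. Their total revenue gain tends to

$$(1+z)(1-\omega)-1=z(\mu-\omega).$$

Chain product $k$ has demand $\rho\omega^{k-1}(1+z(\mu-\omega))>0$. Its revenue gain is

$$\rho\,\omega^{2k-2}\bigl[\mu z+\omega(\mu-\omega)z^2\bigr].$$

Summing over $k$ and using $(1-\mu)z=\omega$, we obtain

$$R(p)-R(x)\to z\,\frac{\mu(2-\mu)-\omega}{1-\omega^2}=\frac{\mu z}2\cdot\frac{2-\mu-\omega^2}{1-\omega^2},$$

where the equality follows from (5). Therefore

$$\frac{R(p)}{R(x)}\to1+\frac{\mu z}2=1+\frac{1-\sqrt{1-\nu^2}}{2(1-\mu)}.\qquad\square$$

## Appendix C. Missing Proofs in Section 5

### C.1. Proof of Theorem 5

Use the substitutes path with $\mathcal Q=\mathcal P$, $r=c=\mu$ and $\hat p=p$. Put

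$$b=1-\mu,\qquad \theta=\mu(2-\mu)=1-b^2.$$

Since $\theta\ge\mu$, every $w_i$ is nondecreasing. As in Appendix B.3, inequality (2) applies on the support of $dw_i$.

Fix a product. Measure its price, its weight and time in units of $x_i$, and its demand in units of $F_i(x)$. By (1), it suffices to show that $V\le(1-\mu+\mu^2)/(1-\mu)$ in these units.

Suppose first that $\Delta\ge0$. Lemma 2(ii) and (2) give $G(t)\le e^{-\min\{t,\Delta\}+\mu t}$ on the support of $dw$. Hence

$$V\le\frac\mu\theta\int_0^\Delta e^{-bt}\,dt+e^{-b\Delta}\Bigl[p-\frac{\mu\Delta}\theta+\frac1\theta\int_0^{(\theta p-\Delta)_+}(e^{\mu t}-1)\,dt\Bigr].\tag{6}$$

Define

$$y_0=\frac\theta b=\frac1b-b,\qquad y=y_0-b\Delta,\qquad s=\mu b\,y_+,\qquad E=\frac{e^s-1-s}{\mu^2}.$$

Since $\theta p-\Delta=by$ and $\theta=\mu(1+b)$, inequality (6) becomes

$$(1+b)V\le\frac1b+e^{-b\Delta}(1-y+E).$$

We claim that $1-y+E\le e^{-y}$. If $y\le0$, then $E=0$ and the claim is immediate. If $0<y\le y_0$, then $s\le\mu\theta\le\mu$ and $b(2+y)\le2b+\theta\le2$. Thus

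$$E\le\frac{s^2}{2\mu^2(1-s)}\le\frac{by^2}2\le\frac{y^2}{2+y}\le e^{-y}-1+y.$$

The last step is the inequality $e^{-y}\ge(2-y)/(2+y)$, which is equivalent to $\tanh(y/2)\le y/2$.

Also, $y_0=2\sinh(\log(1/b))\ge2\log(1/b)$. Combining these estimates gives

$$V\le\frac{1/b+e^{-y_0}}{1+b}\le\frac{1+b^3}{b(1+b)}=\frac{1-\mu+\mu^2}{1-\mu}.$$

Finally, suppose that $\Delta<0$, so that $0\le p<1$. Then

$$V\le pe^{1-p}\int_0^1e^{\mu\theta pt}\,dt\le\int_0^1e^{\mu\theta t}\,dt.$$

The last expression is the right side of (6) at $\Delta=0$, which we have just bounded. $\square$
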